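\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SUC}{\mathrm{SUCCESS}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\DeclareMathOperator{\Tr}{Tr}

\title{Short Proofs for Learning Quantum States\\ Without the IID Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fawzi, Kueng, Markham and Oufkir showed that an algorithm which learns a robust property from $k$ i.i.d.\ copies of a $d$-dimensional state can be converted into one that accepts an arbitrary state of $N$ systems. The cost is polynomial in $d$ in general, and logarithmic in $d$ for non-adaptive single-copy measurements. We give short proofs of both statements, neither of which invokes a de Finetti theorem. A single-copy algorithm is repeated a random number of times, and its last answer is returned. A general algorithm is run on copies of an estimate of the state. The simpler proofs also give better bounds. At constant precision and confidence, $N=\cO(k^2\log d)$ suffices in the first case, even for adaptive measurements, and $N=\cO(d^2)$ suffices in the second, whatever the value of $k$.
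\end{abstract}

\section{Introduction}

Guarantees for tomography, classical shadows and state verification are usually proved for a source that emits independent and identically distributed (i.i.d.) copies of one state. A source that drifts, has memory or belongs to an adversary need not behave in this way. Fawzi, Kueng, Markham and Oufkir~\cite{FKMO} showed that the assumption can be removed from every robust learning task. Their main result has two parts: a reduction for general algorithms, and a much cheaper reduction for algorithms that make non-adaptive single-copy measurements \cite[Theorems 2.1 and 2.3]{FKMO}. In each case they add a preliminary phase of measurements, and use a de Finetti theorem to show that it leaves the remaining systems approximately i.i.d.

Here we prove both parts directly, by choosing reductions that are easier to analyze (see Theorems~\ref{thm:general} and~\ref{thm:incoherent}). The single-copy case rests on one entropy identity for one system. It also covers adaptive algorithms, a case left open in \cite[Remark 4.13]{FKMO}. The general case rests on the ratio of the dimensions of two symmetric subspaces. Both proofs use only the textbook facts listed in Section~\ref{sec:prelim}. The randomized de Finetti theorem of~\cite{FKMO} is no longer needed, but it follows from the same entropy identity (see Appendix~\ref{app}).

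\section{Results}

We recall the model, state the two reductions, and check that they imply those of~\cite{FKMO}. We then give two applications. Logarithms are natural, and the systems $A_1,\dots,A_N$ are copies of a system $A$ of dimension $d\ge2$.

\subsection{Evaluating a prediction}

We use the definitions of~\cite{FKMO}. A learning task is a family of sets $\SUC_\eps$, consisting of the pairs $(p,\sigma)$ in which the prediction $p$ is correct for the state $\sigma$ at precision $\eps$. As in~\cite{FKMO}, every task is assumed to be \emph{robust}:
\begin{equation}\label{eq:robust}
(p,\sigma)\in\SUC_\eps \ \text{ and }\ \|\sigma-\xi\|_1\le\eps'
\quad\Longrightarrow\quad (p,\xi)\in\SUC_{\eps+\eps'}.
\end{equation}
The worst-case error of an algorithm $\cA$ on $k$ i.i.d.\ copies is
\[
\delta_\cA(\eps)=\sup_\sigma\ \mathbb{P}_{p\sim\cA(\sigma^{\otimes k})}\big[(p,\sigma)\notin\SUC_\eps\big].
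\]

In the non-i.i.d.\ setting, an arbitrary state of $A_1\cdots A_N$ is shuffled by a uniformly random permutation hidden from the learner. We therefore take the input $\rho$ to be permutation invariant. An algorithm $\cB$ measures $A_1\cdots A_{N-1}$ and returns a prediction $p$ together with classical \emph{calibration} data $c$, which may include any of its outcomes. The prediction is judged against the state of the \emph{test copy} $A_N$ conditioned on this output:
\[
\delta_\cB(N,\rho,\eps)=\mathbb{P}_{(c,p)\sim\cB(\rho)}\big[(p,\rho^{A_N}_{c,p})\notin\SUC_\eps\big].
\]

\subsection{Adapting an i.i.d.\ algorithm}

The first result places no restriction on the measurement made by $\cA$.

\begin{theorem}[General algorithms]\label{thm:general}
Let $\cA$ be any algorithm using $k$ copies, and let $N\ge2$. There is an algorithm $\cB$ such that, for all $\rho$ and all $\eps>0$,
\[
\delta_\cB(N,\rho,2\eps)\le\delta_\cA(\eps)+\frac{4d^2}{N\eps^2}.
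\]
\end{theorem}

Here $\cB$ computes an estimate $\hat\sigma$ of the test copy, prepares $\hat\sigma^{\otimes k}$, and runs $\cA$ on it. The input of $\cA$ is exactly i.i.d., so only one system has to be approximated and $k$ drops out. This dispenses with the two results imported in~\cite{FKMO}: the conditional de Finetti theorem of~\cite{BBFS} and the low-distortion measurement of~\cite{JSFB}.

Call $\cA$ \emph{incoherent} if it measures its $k$ systems one after another, each once. The choice of each measurement may depend on earlier outcomes.

\begin{theorem}[Incoherent algorithms]\label{thm:incoherent}
Let $\cA$ be an incoherent algorithm using $k$ copies, and let $N>k$. There is an incoherent algorithm $\cB$, non-adaptive if $\cA$ is, such that, for all $\rho$ and all $\eps>0$,
\[
\delta_\cB(N,\rho,2\eps)\le\delta_\cA(\eps)+\sqrt{\frac{k^2\log d}{N}}+\frac{4k\log d}{N\eps^2}.
\]
\end{theorem}

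Here $\cB$ repeats $\cA$ and stops after a random number of runs. The test copy has at most $\log d$ entropy to lose, so its conditional state hardly moves during a typical run. By symmetry, this conditional state is also the state of the next system to be measured. A typical run thus sees nearly the same state $k$ times, and is judged against nearly that state.

For comparison, the proof in~\cite{FKMO} randomizes the measurement settings and derives a de Finetti theorem for them from multipartite mutual information. It then proves a separate lemma on the disturbance of the test copy, and reassembles a run of $\cA$ by coupon collection. In our proof the randomization and the coupon collection disappear, and the single estimate~\eqref{eq:drift} serves in place of both the de Finetti theorem and the disturbance lemma.

\paragraph{Recovering the original bounds.}
For $1\le k<N/2$, Theorems 2.1 and 2.3 of~\cite{FKMO} assert that there is an algorithm $\cB$ for which $\delta_\cB(N,\rho,2\eps)-\delta_\cA(\eps)$ is at most
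\begin{equation}\label{eq:old}
\cO\left(\sqrt{\frac{k^3d^2\log d}{N\eps^2}}\right)
\qquad\text{and}\qquad
\cO\left(\sqrt{\frac{k^2\log^2(N)\log d}{N\eps^2}}\right),
\end{equation}
for general and for non-adaptive incoherent $\cA$ respectively. Since $\delta_\cB\le1$ and $\min\{1,x\}\le\sqrt x$, our theorems bound the same differences, for $\eps\le2$, by
\[
2\sqrt{\frac{d^2}{N\eps^2}}
\qquad\text{and}\qquad
4\sqrt{\frac{k^2\log d}{N\eps^2}}.
\]
For $\eps>2$, any two states are $\eps$-close, so by~\eqref{eq:robust} running $\cA$ on copies of a fixed state has error at most $\delta_\cA(\eps)$. Both bounds in~\eqref{eq:old} therefore follow for all values of the parameters.

\subsection{Applications: classical shadows and tomography}

Suppose that an incoherent algorithm reaches precision $\eps/2$ and error $\delta/3$ with $k$ i.i.d.\ copies. By Theorem~\ref{thm:incoherent}, precision $\eps$ and error $\delta$ are reached on arbitrary inputs with
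\[
N=\cO\left(\frac{k^2\log d}{\delta^2}+\frac{k\log d}{\delta\eps^2}\right).
\]
For $M$ observables $0\preceq O_i\preceq\I$ on qubits, with $\Tr O_i^2\le b$ and $b\ge1$, Clifford shadows have $k=\cO(b\log(2M/\delta)/\eps^2)$~\cite{HKP}. Hence $N=\cO(b^2\log^2(2M/\delta)\log(d)/(\delta^2\eps^4))$ suffices. The dependence on the precision in \cite[Proposition 4.16]{FKMO} is $\eps^{-6}$.

For state tomography, Proposition~\ref{prop:estimate} and Markov's inequality show that $N\ge4d^2/(\delta\eps^2)$ suffices. At constant $\delta$ this matches the lower bound $\Omega(d^2/\eps^2)$, which already holds for i.i.d.\ inputs~\cite{HHJWY}.

\section{Discussion}

\subsection{Related work}

\paragraph{Conditioning and entropy.}
Removing correlations by conditioning, with an entropy bound limiting the number of steps, is an established method~\cite{RT,BH,BBFS}, and it also underlies~\cite{FKMO}. The argument closest to our proof of Theorem~\ref{thm:incoherent} is that of Li and Smith~\cite{LS}. They set one system aside, group the others into blocks, and apply the chain rule to an adaptive measurement. Our inequalities~\eqref{eq:drift} and~\eqref{eq:chain} are counterparts of their Lemmas 3 and 2. Their approximation must pass every one-way test, so they condition on measurements that are optimized for $\rho$, and a learner does not know $\rho$. Our observation is that a learner has to pass only one test, namely $\cA$, and so can condition on $\cA$ itself. The same entropy drop then controls the test copy as well.

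\paragraph{Purification and state estimation.}
Symmetric purifications and the measurement in Section~\ref{sec:general} are familiar from pure state estimation and from de Finetti theorems, as is the dimension ratio in~\eqref{eq:overlap} \cite{Hay,CKMR,Chi}. Lemma~\ref{lem:local} is a form of the known principle that a unitarily invariant procedure does not need the purifying systems~\cite{CWZ,TWZ}. Pelecanos, Spilecki, Tang and Wright~\cite{PSTW} used that principle to reduce mixed state tomography to pure state tomography for i.i.d.\ inputs. We prove it as an operator identity, which shows that correlations with the test copy are preserved too.

\paragraph{Other non-i.i.d.\ models.}
Zambrano~\cite{Zam} treats tomography and classical shadows for history-dependent sources, with the time-averaged state as the target. Hiroka, Hsieh and Shirakawa~\cite{HHS} predict the next output of a source with a short description, and also use a telescoping entropy bound at a random time. These works concern different targets and do not give the reductions considered here.

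\subsection{Future directions}

Our general reduction measures $N-1$ systems jointly. The statement of \cite[Theorem 2.1]{FKMO} allows this, but the algorithm used to prove it there has the practical advantage of making only single-copy measurements outside its call to $\cA$. It is natural to ask for the best bound under that restriction. Another question is whether Theorem~\ref{thm:incoherent} extends to algorithms that return to a system several times. A de Finetti theorem for such measurements has recently been proved~\cite{JWX}.

\section{Methods}

Section~\ref{sec:prelim} lists the facts we use. Sections~\ref{sec:incoherent} and~\ref{sec:general} contain the two proofs, which are independent of each other.

\subsection{Notation and preliminaries}\label{sec:prelim}

We write $S(\sigma)=-\Tr[\sigma\log\sigma]$ and $D(\sigma\|\tau)=\Tr[\sigma(\log\sigma-\log\tau)]$. The outcome distribution of a measurement $\cM$ on $\sigma$ is $\cM(\sigma)$. For continuous outcomes, sums are read as integrals. The following facts are standard; see \cite[Chapters 3, 5 and 7]{Wat}. Section~\ref{sec:incoherent} uses the first three, and Section~\ref{sec:general} the last three.

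\begin{enumerate}
\item[(F1)] \emph{Data processing.} $D(\cM(\sigma)\|\cM(\tau))\le D(\sigma\|\tau)$.
\item[(F2)] \emph{Pinsker's inequality.} $\|\sigma-\tau\|_1^2\le2D(\sigma\|\tau)$. For distributions $P,Q$ and an event $F$, this gives $P(F)\le Q(F)+\sqrt{D(P\|Q)/2}$.
\item[(F3)] \emph{Chain rule.} $D\big(\bigoplus_xP(x)\sigma_x\,\big\|\,\bigoplus_xQ(x)\tau_x\big)=D(P\|Q)+\E_{x\sim P}D(\sigma_x\|\tau_x)$, where $\sigma_x,\tau_x$ are states or distributions.
\item[(F4)] \emph{Fuchs--van de Graaf inequality.} For a state $\omega$ and a pure state $\varphi=\ket\varphi\bra\varphi$, we have $\|\omega-\varphi\|_1^2\le4(1-\bra\varphi\omega\ket\varphi)$.
\item[(F5)] \emph{Symmetric subspace.} The projector onto the symmetric subspace of $(\mathbb{C}^q)^{\otimes n}$ equals $\binom{n+q-1}{n}\int\varphi^{\otimes n}\,d\varphi$, where $d\varphi$ is the uniform probability measure on pure states.
\item[(F6)] \emph{Schur--Weyl duality.} An operator that commutes with $U^{\otimes n}$ for every unitary $U$ is a linear combination of the operators $C_\pi$ that permute the $n$ tensor factors.
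\end{enumerate}

\subsection{Incoherent algorithms in the non-i.i.d.\ setting}\label{sec:incoherent}

\begin{lemma}[Entropy drop]\label{lem:drop}
Measure systems of a multipartite state one after another, possibly adaptively, with outcomes $x_1,x_2,\dots$. Let $\sigma_t$ be the state of a fixed unmeasured system of dimension $d$, given $x_1,\dots,x_t$, and let $h_t=\E\,S(\sigma_t)$. Then
\[
\E\,D(\sigma_t\|\sigma_s)=h_s-h_t\qquad\text{for all }s\le t.
\]
In particular, $\log d\ge h_0\ge h_1\ge\dots\ge0$.
\end{lemma}

\begin{proof}
The elements of each measurement sum to the identity, so $\E[\sigma_t\mid x_1,\dots,x_s]=\sigma_s$. Hence the support of $\sigma_t$ lies almost surely in that of $\sigma_s$, and $-\E\Tr[\sigma_t\log\sigma_s]=-\E\Tr[\sigma_s\log\sigma_s]=h_s$.
\end{proof}

We count the random seed of a run of $\cA$ as part of its first outcome. Its measurement choices and its prediction are then functions of its outcomes. Let $m=\lfloor(N-1)/k\rfloor\ge1$, so that $N\le(m+1)k\le2mk$.

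\begin{algo}[Repeat and stop]\label{alg:repeat}
Draw $s$ uniformly from $\{0,k,\dots,(m-1)k\}$. Run $\cA$ afresh on consecutive blocks of $k$ systems, ending with the block $A_{s+1}\cdots A_{s+k}$. Let $x_t$ be the outcome on $A_t$. Return the prediction $p$ of the last run, with calibration $c=(s,x_1,\dots,x_{s+k})$.
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:incoherent}]
Let $\cB$ be Algorithm~\ref{alg:repeat}. For the analysis, imagine that all $m$ runs are made and that $s$ is drawn independently. This does not change the distribution of $c$. Let $\sigma_t$ be the state of $A_N$ given $x_1,\dots,x_t$, so that $\rho^{A_N}_{c,p}=\sigma_{s+k}$. Averaging Lemma~\ref{lem:drop} over $s$ gives, for $0\le i\le k$,
\begin{equation}\label{eq:drift}
\E\,D(\sigma_{s+i}\|\sigma_s)\le\E_s[h_s-h_{s+k}]=\frac{h_0-h_{mk}}{m}\le\eta,
\qquad\text{where }\eta=\frac{2k\log d}{N}.
\end{equation}

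\emph{The prediction is correct for $\sigma_s$.} Let $P$ be the distribution of $c$. Let $Q$ be the distribution obtained by generating $s,x_1,\dots,x_s$ in the same way, and then giving the last run the input $\sigma_s^{\otimes k}$. Let $\cM_i$ be the $i$th measurement of the last run, a function of $x_{s+1},\dots,x_{s+i-1}$.

Since $\rho$ is invariant under swapping $A_{t+1}$ and $A_N$, the state of $A_{t+1}$ given $x_1,\dots,x_t$ is $\sigma_t$. Thus, given $s$ and all earlier outcomes, $x_{s+i}$ has distribution $\cM_i(\sigma_{s+i-1})$ under $P$ and $\cM_i(\sigma_s)$ under $Q$. By (F3), (F1) and~\eqref{eq:drift},
\begin{equation}\label{eq:chain}
D(P\|Q)=\sum_{i=1}^k\E_P\,D\big(\cM_i(\sigma_{s+i-1})\,\big\|\,\cM_i(\sigma_s)\big)\le k\eta.
\end{equation}
The event $F=\{(p,\sigma_s)\notin\SUC_\eps\}$ is determined by $c$, and $Q(F)\le\delta_\cA(\eps)$ by the definition of $Q$. So (F2) gives $P(F)\le\delta_\cA(\eps)+\sqrt{k\eta/2}$.

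\emph{The test copy is close to $\sigma_s$.} By Markov's inequality, (F2) and~\eqref{eq:drift} with $i=k$, the event $G=\{\|\sigma_{s+k}-\sigma_s\|_1>\eps\}$ has $P(G)\le2\eta/\eps^2$.

Outside $F\cup G$, robustness gives $(p,\sigma_{s+k})\in\SUC_{2\eps}$. Therefore
\[
\delta_\cB(N,\rho,2\eps)\le P(F)+P(G)\le\delta_\cA(\eps)+\sqrt{\frac{k^2\log d}{N}}+\frac{4k\log d}{N\eps^2}.\qedhere
\]
\end{proof}

\begin{remark}
Two refinements in \cite[Theorem 4.8]{FKMO} carry over. First, the supremum defining $\delta_\cA$ is needed only over the conditional states $\sigma_s$. Second, the outcomes of the last run may be left out of the calibration. The test state is then $\E[\sigma_{s+k}\mid s,x_1,\dots,x_s,p]$, and by convexity its mean squared distance from $\sigma_s$ is still at most $2\eta$.
\end{remark}

\subsection{General algorithms in the non-i.i.d.\ setting}\label{sec:general}

We estimate the test copy as if we held a purification of $\rho$. The first lemma shows that the purifying systems never have to be touched.

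Let $R$ be a copy of $A$. Let $\Pi_n$ be the projector onto the symmetric subspace of $(A\otimes R)^{\otimes n}\cong A^{\otimes n}\otimes R^{\otimes n}$. It is the average of the operators $C_\pi\otimes C_\pi$, and its rank is $g_n=\binom{n+d^2-1}{n}$. For an operator $Y$ on $A^{\otimes n}$, put $\ket Y=\sum_iY\ket i\otimes\ket i$, where the sum runs over the standard basis of $A^{\otimes n}$. The vector $\ket Y$ determines $Y$, and
\begin{equation}\label{eq:vec}
(C_\pi\otimes C_\pi)\ket Y=\ket{C_\pi YC_\pi^\dagger}.
\end{equation}
So $\ket Y$ is symmetric if and only if $Y$ commutes with every $C_\pi$.

\begin{lemma}[Removing the purifying systems]\label{lem:local}
Suppose that $X=\Pi_nX\Pi_n$ commutes with $\I\otimes U^{\otimes n}$ for every unitary $U$ on $R$. Then $X=(Y\otimes\I)\Pi_n$ for a unique operator $Y$ on $A^{\otimes n}$. If $X\succeq0$, then $Y\succeq0$.
\end{lemma}

\begin{proof}
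By (F6), we can write $X=\sum_\pi X_\pi\otimes C_\pi$. Since $(\I\otimes C_\pi)\Pi_n=(C_\pi^\dagger\otimes\I)\Pi_n$, we have $X=X\Pi_n=(Y\otimes\I)\Pi_n$ with $Y=\sum_\pi X_\pi C_\pi^\dagger$. Any such $Y$ satisfies $\ket Y=X\ket\I$, which proves uniqueness. This vector is symmetric, so $Y\otimes\I$ commutes with $\Pi_n$ by~\eqref{eq:vec}. If $X\succeq0$, the same reasoning gives $\sqrt X=(Z\otimes\I)\Pi_n$ with $Z\otimes\I$ commuting with $\Pi_n$. Then $X=(Z^\dagger Z\otimes\I)\Pi_n$, and so $Y=Z^\dagger Z$.
\end{proof}

\begin{proposition}[Estimating the test copy]\label{prop:estimate}
There is a measurement of $A_1\cdots A_{N-1}$, whose outcome is the description of a state $\hat\sigma$, such that for every permutation invariant $\rho$,
\[
\E\,\big\|\rho^{A_N}_{\hat\sigma}-\hat\sigma\big\|_1^2\le\frac{4d^2}{N}.
\]
\end{proposition}

\begin{proof}
Let $n=N-1$. The vector $\ket\Psi=\ket{\sqrt\rho}$ purifies $\rho$, and it is symmetric by~\eqref{eq:vec}. Suppose first that we measure its first $n$ pairs $A_iR_i$ with the POVM $g_n\varphi^{\otimes n}d\varphi$, and report only $\hat\sigma=\Tr_R\varphi$. By (F5), this is a POVM on the symmetric subspace, where these pairs are supported. Let $\omega_\varphi$ be the state of $A_NR_N$ given $\varphi$. Using (F5) again,
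\begin{equation}\label{eq:overlap}
\E\,\bra\varphi\omega_\varphi\ket\varphi
=g_{N-1}\int\bra\Psi\varphi^{\otimes N}\ket\Psi\,d\varphi
=\frac{g_{N-1}}{g_N}=\frac{N}{N+d^2-1}\ge1-\frac{d^2}{N}.
\end{equation}
So $\E\|\omega_\varphi-\varphi\|_1^2\le4d^2/N$ by (F4). The state of $A_N$ given $\hat\sigma$ is $\E[\Tr_R\omega_\varphi\mid\hat\sigma]$. The trace norm is convex and contracts under partial trace, so this procedure satisfies the claimed bound.

It remains to carry out the procedure on $A_1\cdots A_n$ alone. For a measurable set $T$ of states, the event $\hat\sigma\in T$ has POVM element
\[
X_T=g_n\int_{\Tr_R\varphi\in T}\varphi^{\otimes n}\,d\varphi.
\]
A unitary on $R$ preserves both $d\varphi$ and $\Tr_R\varphi$. Hence Lemma~\ref{lem:local} applies, and $X_T=(Y_T\otimes\I)\Pi_n$ with $Y_T\succeq0$. By uniqueness, the map $X\mapsto Y$ is linear and sends $\Pi_n$ to $\I$. So $T\mapsto Y_T$ is a POVM on $A_1\cdots A_n$, and it does not depend on $\rho$. Finally, with identity factors omitted, $\Pi_n\ket\Psi=\ket\Psi$ gives $Y_T\ket\Psi=X_T\ket\Psi$. The two measurements therefore produce the same joint state of $\hat\sigma$ and $A_N$.
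\end{proof}

\begin{algo}[Estimate and simulate]\label{alg:simulate}
Obtain $\hat\sigma$ from the measurement of Proposition~\ref{prop:estimate}. Prepare $k$ fresh copies of $\hat\sigma$ and run $\cA$ on them. Return its prediction $p$, with calibration $c=\hat\sigma$.
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\cB$ be Algorithm~\ref{alg:simulate}. Given $\hat\sigma$, the prediction is independent of $A_N$, so $\rho^{A_N}_{c,p}=\rho^{A_N}_{\hat\sigma}$. The event $(p,\hat\sigma)\notin\SUC_\eps$ has probability at most $\delta_\cA(\eps)$. By Proposition~\ref{prop:estimate} and Markov's inequality, the event $\|\rho^{A_N}_{\hat\sigma}-\hat\sigma\|_1>\eps$ has probability at most $4d^2/(N\eps^2)$. If neither occurs, robustness gives $(p,\rho^{A_N}_{c,p})\in\SUC_{2\eps}$.
\end{proof}

\appendix
\section{Recovering the randomized local de Finetti theorem}\label{app}

Nothing above depends on this appendix. We show that Lemma~\ref{lem:drop} also yields the de Finetti theorem of~\cite{FKMO}, in its stronger form where $\rho$ need not be permutation invariant.

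Let $\rho$ be any state of $A_1\cdots A_N$, let $\{\Lambda_r\}$ be a family of measurements, and let $k\ge0$. Draw independently a uniform permutation $j$ of $\{1,\dots,N\}$, settings $r=(r_1,\dots,r_N)$ from a permutation invariant distribution, and an integer $s$ that is uniform on $m$ consecutive elements of $\{0,\dots,N-k-1\}$. Write $B_t=A_{j_t}$, and let $x_t$ denote the outcome of $\Lambda_{r_t}$ on $B_t$. Let $\omega$ be the state of $B_{s+1}\cdots B_{s+k+1}$ given $j,r,s,x_1,\dots,x_s$.

\begin{theorem}[Randomized local de Finetti]
With this notation,
\[
\E\,\Big\|\big(\Lambda_{r_{s+1}}\otimes\dots\otimes\Lambda_{r_{s+k}}\otimes\mathrm{id}\big)\Big(\omega-\bigotimes_{i=1}^{k+1}\omega^{B_{s+i}}\Big)\Big\|_1\le\sqrt{\frac{k(k+1)\log d}{m}}.
\]
\end{theorem}

\begin{proof}
For $u>t$, let $\sigma_t^u$ be the state of $B_u$ given $j,r,x_1,\dots,x_t$. Since $j$ is uniform and independent of $r$, the number $h_t=\E\,S(\sigma^u_t)$ does not depend on $u>t$. Applying Lemma~\ref{lem:drop} for fixed $j,r$ and averaging gives $\E\,D(\sigma_t^u\|\sigma_{t'}^u)=h_{t'}-h_t$ for $t'\le t<u$.

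Let $\Delta$ be the relative entropy between the two measured states compared in the theorem. Apply (F3) to the $k$ outcomes in turn, and then (F1), to obtain
\[
\E\,\Delta\le\sum_{i=0}^k\E\,D\big(\sigma^{s+i+1}_{s+i}\,\big\|\,\sigma^{s+i+1}_s\big)
=\sum_{i=0}^k\E_s[h_s-h_{s+i}]
\le\sum_{i=0}^k\frac{i\log d}{m}=\frac{k(k+1)\log d}{2m}.
\]
For the last inequality, write $h_s-h_{s+i}$ as a sum of $i$ one-step drops, each of which telescopes when averaged over $s$. Now use (F2) and the concavity of the square root.
\end{proof}

The pairs $(j_t,r_t)$ are exchangeable, so for each $s$ the positions may be relabeled freely. With $m=N/2$, the bound is at most $\sqrt{4k^2\log(d)/N}$. Taking $s\in\{0,\dots,N/2-1\}$ gives \cite[Theorem 4.7]{FKMO}. Taking $s\in\{1,\dots,N/2\}$, with $k-1$ in place of $k$, gives \cite[Theorem 2.2]{FKMO}.

\end{document}
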